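# Near-Optimal Randomized Defense of Naive Bayes Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that screens traffic must anticipate attackers who change features to get past it. The best randomized response is the solution of a linear program with one variable for each of the $2^n$ feature vectors. We give a polynomial-time approximation scheme for this program when the data follow a Naive Bayes model with arbitrary parameters. In time $\mathrm{poly}(n,1/\epsilon)+2^{\tilde O(1/\epsilon)}$, it finds a policy that meets the inspection budget and is within $\epsilon$ of the best of *all* policies. The scheme rests on a structural theorem: $\tilde O(1/\epsilon)$ linear statistics, computed without knowledge of the attacker, suffice against every attacker whose payoff decays with Hamming distance. Their number does not depend on $n$. We also obtain approximation schemes for arbitrary feature costs and for the adversarial Bayes error under bit flips. In contrast, policies written in the parity basis can need $2^{\tilde\Omega(\sqrt n)}$ terms to gain any constant advantage.

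## 1 Introduction

Spam filters and intrusion detectors face opponents who adapt to them. The game-theoretic study of this problem began with Dalvi et al. [1], who set a Naive Bayes classifier against an attacker who pays to modify features, and computed one round of best responses. Li and Vorobeychik [2] asked for the defender's optimal commitment. In their model, a learned distribution describes the attacks that adversaries would ideally send. The defender chooses an inspection probability for every input, subject to a budget, and each attacker best responds. The optimum solves an exponentially large linear program (LP). Their algorithm optimizes over a small set of parity functions, with no bound on the resulting loss and no polynomial bound on its running time.

Later work leaves this problem open in two ways. First, the exact characterizations remain exponentially large. Roussillon and Loiseau [3], extending [4], describe optimal randomized classifiers with one parameter per attacker type, but here each of the $2^n$ ideal attacks is a type. Optimal robust error is an optimal transport cost [5, 6], but that cost is not additive over features, as the high-dimensional algorithms of [7] require. Second, the efficient rules have narrower guarantees. Truncated linear classifiers are asymptotically optimal against sparse attacks in certain additive-noise models [8]. In the related setting of private testing, a clipped likelihood ratio has optimal sample complexity up to constant factors for identically distributed coordinates [9]. For arbitrary product distributions, the case we know to be solved has no evasion at all. It amounts to computing total variation distance, which is #P-hard [10] and has a fully polynomial approximation scheme [11].

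We solve the game with evasion, to any fixed accuracy, for every Naive Bayes model on binary features. Without an adversary, the log-likelihood ratio is a sufficient statistic. With one, a summary of the input must also preserve how expensive the evidence is to remove. We show that a bounded number of statistics does both, for all attackers at once.

Our contributions are: 1) a proof that every policy is dominated by one against which greedy evasion is optimal; 2) an attacker-independent summary of dimension $\tilde O(1/\epsilon)$; 3) to our knowledge, the first approximation scheme for the full game; 4) its extension to arbitrary feature costs; and 5) a lower bound for the parity basis. The proofs adapt shifting from extremal set theory [12], clipped likelihood ratios [13], comparison of experiments by simulation [14], and linear grouping from bin packing [15]. They appear in the appendices.

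## 2 Model

Inputs lie in $\{0,1\}^n$. An input is malicious with probability $\pi$. Benign inputs have law $P=\bigotimes_i\mathrm{Ber}(p_i)$ and ideal attacks have law $M=\bigotimes_i\mathrm{Ber}(m_i)$, where $0<p_i,m_i<1$. The Naive Bayes weights are
$$w_i=\operatorname{logit}m_i-\operatorname{logit}p_i .$$
After complementing and reordering features, $w_1\ge\dots\ge w_n\ge0$.

The defender inspects $x$ with probability $q(x)$. We work with the pass probability $f=1-q$ and call it the *policy*. We write $P[g]$ and $M[g]$ for expectations, and $s^+=\max(s,0)$.

### 2.1 Attacker Model

A *decay* is a nonincreasing function $\rho:[0,\infty)\to[0,1]$ with $\rho(0)=1$. With $d$ the Hamming distance, an attacker whose ideal input is $y$ obtains
$$T_\rho f(y)=\max_x\ \rho(d(y,x))\,f(x).$$
The decays studied in [2] are $e^{-\delta s}$ and $1/(1+\delta s)$. Both are *supermultiplicative*: $\rho(s)\rho(s')\le\rho(s+s')$. The decay $\mathbf 1[s\le k]$ describes an attacker who may flip $k$ features. Taking $k=0$ gives a static attacker, for whom $T_\rho f=f$.

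### 2.2 Defender Model

A fraction $\alpha$ of attackers adapt, and the rest are static. A passed benign input is worth $G$ and a successful ideal attack costs $V$. As in the experiments of [2], these values do not depend on the input. We scale them into $[0,1]$. The defender maximizes
$$U(f)=G(1-\pi)P[f]-V\pi\big((1-\alpha)M[f]+\alpha M[T_\rho f]\big)$$
subject to the inspection budget
$$I(f)=(1-\pi)P[1-f]+\pi M[1-f]\le c .$$
Let OPT be the maximum over all $f:\{0,1\}^n\to[0,1]$.

### 2.3 Model Analysis

Call a policy *regular* if neither of the following changes can increase it: turning a feature on, or moving a 1 from feature $j$ to an inactive feature $i$ with $w_i\ge w_j$. Let $y^{(k)}$ be $y$ with its first $k$ ones deleted, or all of them if there are fewer.

**Proposition 2.1.** *For every policy $f$ there is a regular policy $g$ with $P[g]=P[f]$ and $M[T_\rho g]\le M[T_\rho f]$ for all decays $\rho$. Every regular $g$ satisfies*
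$$T_\rho g(y)=\max_{0\le k\le n}\rho(k)\,g(y^{(k)}).$$

Evasion is NP-hard for general parity policies [2]. Against a regular policy, the attacker just deletes the most incriminating features in order. Regular policies still have no evident short description, so this does not yet solve the defender's problem.

## 3 Computing Near-Optimal Randomized Decisions

Running times count arithmetic operations, including rounding, $\exp$, $\log$ and evaluation of $\rho$. Constants in $O(\cdot)$ are absolute, and $\epsilon$ is assumed smaller than an absolute constant.

**Theorem 3.1.** *Suppose that $\rho$ is supermultiplicative or that $c=1$. A deterministic algorithm computes, in time $\mathrm{poly}(n,1/\epsilon)+2^{\tilde O(1/\epsilon)}$, a policy $f$ with*
$$I(f)\le c,\qquad U(f)\ge \mathrm{OPT}-\epsilon,$$
*together with an estimate of OPT within $\epsilon$. Evaluating $f$ takes time $O(n)+\tilde O(1/\epsilon)$.*

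The decay may depend on $n$. Features may be arbitrarily rare, weak or strong.

### 3.1 Scaling Up

A *summary* is a map $\Phi=(\Phi_1,\dots,\Phi_K)$ with $\Phi_j(x)=\sum_{i\in B_j}a_ix_i$, where the blocks $B_j$ are disjoint and $0<a_i\le1$. Its range $\mathcal Z$ is a finite product set, and its coordinates are independent under $P$ and under $M$. Inside expectations, we identify a function $F$ on $\mathcal Z$ with $F\circ\Phi$. Define
$$\bar d(z,z')=\sum_j\big\lceil (z_j-z'_j)^+\big\rceil,\qquad \bar T_\rho F(z)=\max_{z'\in\mathcal Z}\rho(\bar d(z,z'))F(z').$$
The cost $\bar d$ obeys the triangle inequality, and $\bar T_\rho F$ is nonincreasing in each coordinate. Since $\bar d(\Phi y,\Phi x)\le d(y,x)$,
$$T_\rho(F\circ\Phi)\le(\bar T_\rho F)\circ\Phi. \tag{1}$$
So the game on $\mathcal Z$ never understates the attacker. Our main structural result says that, for the right summary, it loses almost nothing.

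**Theorem 3.2.** *From $P$, $M$ and $\epsilon$ alone, one can compute in polynomial time a summary with $K=O(\epsilon^{-1}\log^{3/2}(1/\epsilon))$ and the following property. For every policy $f$ there is a nonincreasing $F:\mathcal Z\to[0,1]$ such that, for all decays $\rho$ simultaneously,*
$$P[F]\ge P[f]-O(\epsilon),\qquad M[\bar T_\rho F]\le M[T_\rho f]+O(\epsilon). \tag{2}$$

To obtain a small LP, greedily divide the range of each statistic into $O(K/\epsilon)$ intervals. Each interval is either a single value or has mass at most $\epsilon/K$ under both laws. A *cell* $Q$ is a product of such intervals, with least point $Q^-$ and greatest point $Q^+$. Let $\eta$ be a sufficiently large constant multiple of $\epsilon$, and solve
$$
\begin{aligned}
\max_{0\le f_Q,v_Q\le1}\quad&\sum_Q \Big[G(1-\pi)P(Q)f_Q-V\pi M(Q)\big((1-\alpha)f_Q+\alpha v_Q\big)\Big]\\
\text{s.t.}\quad&v_Q\ge\rho\big(\bar d(Q^-,R^+)\big)f_R\qquad\text{for all cells }Q,R,\\
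&\sum_Q\big((1-\pi)P(Q)+\pi M(Q)\big)(1-f_Q)\le c+\eta .
\end{aligned}\tag{3}
$$

**Algorithm 1**

1. Round each $w_i$ down to a multiple of $\epsilon/n$ by changing $m_i$.
2. Construct $\Phi$, and compute the laws of its coordinates by convolution.
3. Form the cells and solve LP (3).
4. When $\Phi(x)\in Q$, inspect $x$ with probability $\frac{c}{c+2\eta}(1-f_Q)$.

#### 3.1.1 Summary Construction

Measure the evidence in feature $i$ by its Bhattacharyya distance,
$$h_i=-\ln\Big(\sqrt{p_im_i}+\sqrt{(1-p_i)(1-m_i)}\Big).$$
Put $C=\ln(1/\epsilon)$ and $\gamma=\epsilon/\sqrt C$. Let $t\ge0$ be the least index with $\sum_{i>t}h_i\le C$. Features of weight zero are ignored. The others form three kinds of blocks.

**Head.** If $t\ge1$, features $1,\dots,t$ form one block. Its statistic is its number of ones.

**Middle.** Divide $(\epsilon^{10},4C]$ into $O(C/\gamma)$ intervals $(a,b]$ with $b-a\le\gamma\min(a,1)$, and add the interval $(4C,\infty)$. The features $i>t$ with weights in one interval form a block. Its statistic is again its number of ones.

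**Tail.** For the remaining features, put $\Sigma=\sum w_i^2p_i(1-p_i)$. If $\Sigma\le\epsilon^2$, ignore them. Otherwise let $J=\lceil1/\gamma\rceil$ and accumulate this sum from the smallest weight upward. For $j=1,\dots,J$, end block $B_j$ when the sum first reaches $\Sigma(j/J)^3$. Its statistic is $S_j/\omega_j$, where
$$S_j(x)=\sum_{i\in B_j}w_ix_i,\qquad\omega_j=\max_{i\in B_j}w_i .$$

There are $O(C/\gamma)$ blocks in total.

Each kind of block works for a different reason. A typical attack must be altered beyond the head before it resembles a typical benign input, so only the number of deletions spent in the head matters. The weights in a middle block can be made equal at little cost, after which a regular policy is symmetric on that block.

A tail block can span arbitrarily many scales of weight, so its score does not determine the cost of attacking it. We therefore simulate each tail block from the score of the *next weaker* block. One real flip then causes at most one simulated flip. Consecutive blocks carry nearly equal evidence, so the shift is almost invisible statistically.

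#### 3.1.2 Feature-Dependent Costs

Some features are harder to change than others [1, 16]. The scheme extends to this case, with no restriction on the costs.

**Theorem 3.3.** *Let $d(x,y)=\sum_i\delta_i|x_i-y_i|$ with arbitrary $\delta_i>0$. Let $\rho(s)$ be $e^{-s}$ or $1/(1+s)$, and let $\alpha=1$. A policy with $I(f)\le c$ and $U(f)\ge\mathrm{OPT}-\epsilon$ can be computed deterministically in time $\mathrm{poly}(n,1/\epsilon)+2^{\tilde O(1/\epsilon^3)}$. It is a table indexed by $\tilde O(1/\epsilon^3)$ linear statistics.*

## 4 Consequences and Comparison

**Adversarial Bayes error.** Take $\rho=\mathbf 1[s\le k]$, $\pi=1/2$ and $G=V=\alpha=c=1$. Decomposing $f$ into level sets gives
$$2\,\mathrm{OPT}=\max_{A}\ \big(P(A)-M\{y:d(y,A)\le k\}\big).$$
By Strassen's theorem [17], this is the minimum of $\Pr[d(X,Y)>k]$ over couplings of $P$ and $M$. For $k=2r$, the number $1/2-\mathrm{OPT}$ is the least error of any classifier when $r$ bits of an input from either class may be flipped [5, 6]. Theorem 3.1 approximates both quantities for every radius, without relaxing the radius. The case $k=0$ shows that exact computation is #P-hard [10].

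**Estimated models.** The functions averaged in $U$ and $I$ take values in $[0,1]$. If the true class distributions are within total variation $\epsilon$ of $P$ and $M$, then $U$ and $I$ change by $O(\epsilon)$, uniformly over policies. The guarantees therefore survive estimation error and small violations of independence, up to an additive $O(\epsilon)$.

**The parity basis.** A small parity basis can fail even when a single count is nearly perfect.

**Proposition 4.1.** *For large $n$, let $p_i=1/2$, $m_i=1/2+\ln n/\sqrt n$, $\rho(s)=e^{-s}$, $\pi=1/2$ and $G=V=\alpha=c=1$. Then $\mathrm{OPT}=1/2-o(1)$. Every policy that is a linear combination of $N\ge2$ parities has utility at most $O(\log N\log n/\sqrt n)$.*

Constant policies have utility zero in this example.

## 5 Conclusions

For Naive Bayes models, the exponentially large program for randomized defense reduces, up to error $\epsilon$, to one whose size depends only on $\epsilon$. Under Hamming costs, the same summary serves every attacker, so a new threat model changes only a lookup table.

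These are complexity results, and the constants are not practical. We do not know whether the dependence on $1/\epsilon$ can be made polynomial. Input-dependent values $G(x)$ and $V(x)$, and features with more than two values, also remain open.

# Appendices

## A Model Analysis

*Proof of Proposition 2.1.* We use two kinds of pairings of inputs into pairs $(x^+,x^-)$.

- For a feature $i$, pair inputs that differ only at $i$, with $x_i^+=1$.
- For $i\ne j$ with $w_i\ge w_j$, pair inputs that differ only at $(i,j)$, where $x^+$ has $(1,0)$ and $x^-$ has $(0,1)$. Inputs with $x_i=x_j$ remain singletons.

Fix one pairing. Let $a$ and $b$ be the conditional probabilities of $x^+$ within its pair under $P$ and $M$. They do not depend on the pair, and $b\ge a$. For a function $g$, put $\bar g=ag(x^+)+(1-a)g(x^-)$ on each pair, and define
$$\mathcal Cg(x^+)=\min(g(x^+),\bar g),\qquad \mathcal Cg(x^-)=\max(g(x^-),\bar g).$$
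Singletons are unchanged. This operation averages exactly those pairs with $g(x^+)>g(x^-)$. Hence $P[\mathcal Cg]=P[g]$ and $M[\mathcal Cg]\le M[g]$. Also $P[(\mathcal Cg)^2]<P[g^2]$ unless $\mathcal Cg=g$.

Let $v=T_\rho g$. We claim that $\mathcal Cv(y)\ge\lambda\,\mathcal Cg(x)$ for all $x,y$, where $\lambda=\rho(d(y,x))$.

Suppose $x$ and $y$ are paired inputs with the same sign. Then $v(y^\pm)\ge\lambda g(x^\pm)$ for both signs, and the claim follows because the formulas for $\mathcal C$ are monotone and homogeneous. In every other case, each member of the pair or singleton of $x$ is within distance $d(y,x)$ of each member of that of $y$. The claim then follows because $\mathcal C$ takes convex combinations within pairs.

Thus $T_\rho\mathcal Cg\le\mathcal CT_\rho g$, and $M[T_\rho\mathcal Cg]\le M[T_\rho g]$. The policies $g$ with $P[g]=P[f]$ and $M[T_\rho g]\le M[T_\rho f]$ for all $\rho$ form a nonempty compact set, which every $\mathcal C$ preserves. A minimizer of $P[g^2]$ on this set is fixed by every $\mathcal C$, so it is regular.

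For the second assertion, define
$$D(y,x)=\max_{0\le j\le n}\sum_{i\le j}(y_i-x_i)\le d(y,x),$$
and let $k=D(y,x)$. The prefix sums of $y^{(k)}$ are $(\sum_{i\le j}y_i-k)^+$, so they are at most those of $x$. Therefore $y^{(k)}$ arises from $x$ by deleting ones and moving ones to later positions. For regular $g$, this gives
$$\rho(D(y,x))\,g(x)\le\rho(k)\,g(y^{(k)})\le T_\rho g(y). \tag{4}$$
The left side is at least $\rho(d(y,x))g(x)$. Maximizing over $x$ finishes the proof. □

## B Summary Construction

### B.1 Simulating Features from a Score

We use the Berry–Esseen theorem in the following form. If $S=\sum b_iX_i$ is a sum of independent bits with variance $\sigma^2$ and $\max|b_i|\le\zeta\sigma$, then $S$ is within Kolmogorov distance $O(\zeta)$ of the normal law with the same mean and variance.

We combine it with a *replacement principle*. Take a monotone $[0,1]$-valued function of independent real variables. Replacing one variable changes its expectation by at most the Kolmogorov distance between the old and new laws. This holds because the level sets in that variable are half-lines.

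Let $r_i(\theta)$ be continuous nondecreasing functions on $\mathbb R$ with limits 0 and 1. Let $U_i$ be independent and uniform on $[0,1]$. The process $X_i(\theta)=\mathbf 1[U_i\le r_i(\theta)]$ almost surely turns on one feature at a time, so it traces a maximal chain in the cube.

Given a score $S(x)=\sum b_ix_i$ with $b_i>0$, let $\psi(s)$ be the last point of this chain with score at most $s$. For $s<0$, let it be the zero vector. The random map $\psi$ is nondecreasing and has the following property.

$(\ast)$ *If $s>s'$, the features on which $\psi(s)$ and $\psi(s')$ differ, apart from the first to turn on, have total coefficient less than $s-s'$.*

Indeed, the score exceeds $s'$ once that first feature is on, and it ends at most $s$.

**Lemma B.1.** *Let $R$ be the law of $X(0)$, with marginals $r_i\in(0,1)$. Let $S$ have mean $\mu$ and variance $\sigma^2$ under $R$. Suppose that $\max b_i\le\zeta\sigma$ with $\zeta\le1$, and that*
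$$\operatorname{logit}r_i(\theta)=\operatorname{logit}r_i+\theta b_i\qquad\text{for }|\theta|\le2\zeta^{-1/5}/\sigma .$$
*If $Z\sim N(\mu,\sigma^2)$ is independent of $\psi$, then $\psi(Z)$ is within total variation $O(\zeta^{2/5})$ of $R$.*

*Proof.* Rescale so that $\sigma=1$, and put $H=\zeta^{-1/5}$. Fix $x$ such that $s=S(x)-\mu$ satisfies $|s|\le H$. Write $R_\theta$ for the law of $X(\theta)$.

For $x_i=0$, the probability that the chain leaves $x$ by turning on $i$ at a time in $[-2H,2H]$ is
$$\int_{-2H}^{2H}R_\theta(x)\,b_i\,r_i(\theta)\,d\theta .$$
These events are disjoint for different $i$. On the event for $i$, we have $\psi(Z)=x$ whenever $Z-\mu\in[s,s+b_i)$. This last event has probability at least $b_i\varphi(s)e^{-O(\zeta H)}$, where $\varphi$ is the standard normal density.

For $|\theta|\le2H$ we have $r_i(\theta)\ge r_ie^{-2\zeta H}$ and $R_\theta(x)=R(x)e^{\theta s-\Lambda(\theta)}$. Here $\Lambda(0)=\Lambda'(0)=0$ and
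$$\Lambda''(\theta)=\sum_i b_i^2r_i(\theta)(1-r_i(\theta))\le e^{2\zeta H}.$$
So $\Lambda(\theta)\le\theta^2/2+O(\zeta H^3)$. Put $Y(x)=\sum_i b_i^2r_i(1-x_i)$. Summing over $i$ gives
$$
\begin{aligned}
\Pr[\psi(Z)=x]&\ge R(x)Y(x)e^{-O(\zeta H^3)}\int_{-2H}^{2H}\varphi(\theta-s)\,d\theta\\
&\ge R(x)Y(x)\big(1-O(\zeta H^3+H^{-2})\big).
\end{aligned}
$$
Under $R$, the variable $Y$ has mean 1 and variance at most $\zeta^2$. Also $R(|S-\mu|>H)\le H^{-2}$. Hence
$$\sum_x\big(R(x)-\Pr[\psi(Z)=x]\big)^+=O(H^{-2}+\zeta+\zeta H^3)=O(\zeta^{2/5}).\qquad\square$$

### B.2 Proof of Theorem 3.2

Put $\kappa(\theta)=\ln(1+e^\theta)$ and $\theta_i=\operatorname{logit}p_i$, and define
$$h(a,b)=\tfrac12\kappa(a)+\tfrac12\kappa(b)-\kappa\big(\tfrac{a+b}2\big).$$
This is the Bhattacharyya distance between bits with logits $a$ and $b$, so $h_i=h(\theta_i,\theta_i+w_i)$. We use three facts.

- By convexity, $h(a,b)$ grows when $[a,b]$ is enlarged.
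- We have $h(a,b)=(b-a)^2\kappa''(\xi)/8$ for some $\xi\in[a,b]$, and $|(\ln\kappa'')'|\le1$.
- Two product laws whose coordinate distances sum to $\bar h$ are within total variation $\sqrt{1-e^{-2\bar h}}\le\sqrt{2\bar h}$.

For a tail feature, the second fact gives $h_i\le w_i^2p_i(1-p_i)\le9h_i$. Hence $\Sigma\le9C$, and $P$ and $M$ are within total variation $O(\epsilon)$ on the ignored features.

**Step 1: equalizing the middle.** We raise each middle weight to the largest weight in its block.

If $w_i\le4C$, do so by increasing $m_i$. Its logit moves by at most $\gamma u$, where $u=\min(w_i,1)$. Comparison with the interval $[\theta_i+w_i-u,\theta_i+w_i]$ shows that the old and new marginals have Bhattacharyya distance at most $e^2\gamma^2h_i$. These changes total $O(\gamma\sqrt C)=O(\epsilon)$ in total variation.

If $w_i>4C$, decrease $p_i$ when $p_i\le1-m_i$, and increase $m_i$ otherwise. The two cases are symmetric under $(p,m)\mapsto(1-m,1-p)$, so consider the first. We have $p_i(1-m_i)\le\epsilon^4m_i$. This gives $p_i\le2\epsilon^4m_i$ if $m_i\le1/2$, and $p_i\le\epsilon^2\le2\epsilon^2m_i$ otherwise. Therefore
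$$h_i\ge\tfrac12(\sqrt{m_i}-\sqrt{p_i})^2\ge m_i/8,$$
and the marginal moves by at most $p_i\le16\epsilon^2h_i$. These changes total $O(\epsilon^2C)$.

It thus suffices to prove (2) for the modified laws, which we again call $P$ and $M$. The weights remain sorted, the head and tail are unchanged, and no $h_i$ has decreased. Apply Proposition 2.1 to replace $f$ by a regular $g$. It is symmetric within each middle block.

**Step 2: collapsing the head.** Put
$$\phi(x)=\Big(\sum_{i\le t}x_i,\ x_{t+1},\dots,x_n\Big),\qquad d_1(z,z')=\sum_j(z_j-z_j')^+ .$$
We construct sets $A$ and $A'$, symmetric within middle blocks, with $P(A)\ge1-\epsilon$, $M(A')\ge1-\epsilon$, and
$$D(y,x)\le d_1(\phi y,\phi x)\qquad(x\in A,\ y\in A'). \tag{5}$$
If $t=0$, take both sets to be the whole cube. Otherwise $\sum_{i\ge t}h_i>C$ and $w_t>0$. Let $u_i=\min(w_i,w_t)$, and choose $\lambda_i>0$ so that $L_i(x)=\lambda_ie^{u_ix_i/2}$ satisfies $P[L_i]=M[1/L_i]$. Call this common value $\beta_i$. Then
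$$2\ln\beta_i=\big[\kappa(\theta_i+\tfrac{u_i}2)-\kappa(\theta_i)\big]-\big[\kappa(\theta_i+w_i)-\kappa(\theta_i+w_i-\tfrac{u_i}2)\big]\le0$$
by convexity. For $i\ge t$ we have $\beta_i=e^{-h_i}$. Define
$$A=\Big\{x:\prod_{i\ge s}L_i(x)\le1\text{ for }1\le s\le t\Big\},\qquad A'=\Big\{y:\prod_{i\ge s}L_i(y)\ge1\text{ for }1\le s\le t\Big\}.$$
As $s$ runs from $t$ down to 1, these products form a nonnegative $P$-supermartingale with initial mean below $e^{-C}=\epsilon$. Their reciprocals do the same under $M$. The maximal inequality for nonnegative supermartingales gives the two probability bounds. The sets are symmetric because $u_i$ is constant on each middle block.

Take $x\in A$ and $y\in A'$. Put $\Delta_j=\sum_{i\le j}(y_i-x_i)$ and $u_{n+1}=0$. For $1\le s\le t$, summation by parts gives
$$0\le\sum_{i\ge s}u_i(y_i-x_i)=\sum_{j\ge t}(u_j-u_{j+1})(\Delta_j-\Delta_{s-1}).$$
The coefficients on the right are nonnegative and sum to $w_t>0$. So $\Delta_{s-1}\le\max_{j\ge t}\Delta_j$. It follows that $D(y,x)=\max_{j\ge t}\Delta_j$, which implies (5).

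On the range of $\phi$, define the nonincreasing function
$$F_1(z)=\max\{g(x):x\in A,\ \phi(x)\ge z\},\qquad\max\emptyset=0 .$$
Let $T^1_\rho$ be the attack operator for the cost $d_1$. We have $F_1\circ\phi\ge g$ on $A$. Since $d_1(\phi y,z)\ge d_1(\phi y,\phi x)$ when $z\le\phi x$, inequalities (4) and (5) give $(T^1_\rho F_1)\circ\phi\le T_\rho g$ on $A'$. Therefore
$$P[F_1]\ge P[f]-\epsilon,\qquad M[T^1_\rho F_1]\le M[T_\rho f]+\epsilon. \tag{6}$$
Both $F_1$ and $T^1_\rho F_1$ are nonincreasing and symmetric within middle blocks.

**Step 3: shifting the tail.** If the tail is ignored, take $J=0$ below. Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $S_j$ under $P$, with $\sigma_0=0$. Each feature contributes at most $\epsilon^{20}$ to the variance, so
$$\sigma_j^2=\Sigma(3j^2-3j+1)/J^3\pm\epsilon^{20}.$$
Moreover $\Sigma/J^3\ge2\epsilon^6$. Hence the $\sigma_j$ increase, $\sigma_j\ge\epsilon^3$ for $j\ge1$, and
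$$\sum_{j=1}^J\frac{(\sigma_j^2-\sigma_{j-1}^2)^2}{\sigma_j^2}=O(\Sigma/J^2)=O(\epsilon^2). \tag{7}$$

For each tail block $B_j$, draw an independent chain map $\psi_j$ with score $S_j$ and $\operatorname{logit}r_i(\theta)=\theta_i+\theta w_i$. Its process has law $P$ at time 0 and law $M$ at time 1. Lemma B.1 applies at both times, with $\zeta=O(\epsilon^7)$. Also draw independent variables $\xi_j\sim N(0,\sigma_j^2-\sigma_{j-1}^2)$.

Define a random nondecreasing map $\Psi$ from $\mathcal Z$ to the range of $\phi$. It keeps the head count. It writes each middle count $k$ as the string $1^k0\cdots0$. It fills the ignored features with a single draw from $P$. It fills tail block $B_j$ with $\psi_j(Z_j)$, where
$$Z_j=(\omega_{j-1}z_{j-1}-\mu_{j-1})+\mu_j+\xi_j .$$
The term in parentheses is zero for $j=1$.

Every weight in $B_j$ is at least $\omega_{j-1}$. By $(\ast)$, lowering $z_{j-1}$ by $s>0$ turns off at most $\lceil s\rceil$ features of $B_j$. Thus every realization of $\Psi$ satisfies
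$$d_1(\Psi z,\Psi z')\le\bar d(z,z'). \tag{8}$$

Now let $W$ be $[0,1]$-valued, nonincreasing, and symmetric within middle blocks. We claim that, for $X\sim P$ and for $X\sim M$,
$$\mathbb E\,W(\Psi(\Phi X))=\mathbb E\,W(\phi X)\pm O(\epsilon). \tag{9}$$
The head and middle contribute no error, and the ignored features contribute $O(\epsilon)$. The $Z_j$ are independent of one another, of the counts, and of the chains.

Under $P$, Berry–Esseen puts $Z_j$ within Kolmogorov distance $O(\epsilon^7)$ of $N(\mu_j,\sigma_j^2)$. The replacement principle and Lemma B.1 give a total error of $O(J\epsilon^{14/5})=O(\epsilon)$.

Under $M$, the score $S_j$ has mean $\mu_j+\sigma_j^2(1+O(\epsilon^{10}))$ and variance $\sigma_j^2(1+O(\epsilon^{10}))$. Since $\sigma_j^2\le9C$, the corresponding normal law is within total variation $O(\epsilon^9)$ of $N(\mu_j+\sigma_j^2,\sigma_j^2)$. So $Z_j$ is within Kolmogorov distance $O(\epsilon^7)$ of $N(\mu_j+\sigma_{j-1}^2,\sigma_j^2)$, and we replace it by that normal. By (7), changing all the means to $\mu_j+\sigma_j^2$ costs $O(\epsilon)$ in total variation. Lemma B.1 at time 1 now gives (9).

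Finally, put $F(z)=\mathbb E\,F_1(\Psi z)$. This function is nonincreasing and does not depend on $\rho$. By (8),
$$\bar T_\rho F(z)\le\mathbb E\,(T^1_\rho F_1)(\Psi z).$$
Apply (9) to $F_1$ and to $T_\rho^1F_1$, and combine with (6). This proves (2). □

## C Solving the Reduced Program

*Proof of Theorem 3.1.* It suffices to achieve error $O(\epsilon)$. Let $f^*$ be optimal for the original instance. The first step of Algorithm 1 moves $M$ by at most $\epsilon$ in total variation, so it changes $U$ and $I$ by at most $\epsilon$. We work with the rounded laws until the final rescaling.

*A nearly feasible summary policy.* Take $F$ from Theorem 3.2 for $f^*$. The static decay in (2) gives $M[F]\le M[f^*]+O(\epsilon)$.

If $c<1$ and $M[F]<M[f^*]$, then $F$ may inspect too much. In that case, raise it along the segment from $F$ to $\bar T_\rho F$, and then along the segment from $\bar T_\rho F$ to 1. Stop at a function $F'$ with $M[F']=M[f^*]$.

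Supermultiplicativity and the triangle inequality give $\bar T_\rho\bar T_\rho=\bar T_\rho$. If we stop on the first segment, then $\bar T_\rho F'=\bar T_\rho F$. If we stop on the second, convexity of $\bar T_\rho$ gives $\bar T_\rho F'=F'$, so
$$M[\bar T_\rho F']=M[f^*]\le M[T_\rho f^*].$$
Replace $F$ by $F'$. In all cases we now have a nonincreasing $F$ with inspection rate at most $c+O(\epsilon)$. Its utility, computed with $\bar T_\rho$, is at least $\mathrm{OPT}-O(\epsilon)$.

*Passing to cells.* Let $W:\mathcal Z\to[0,1]$ be nonincreasing, and draw a cell $Q$ under either law. Then
$$\mathbb E[W(Q^-)-W(Q^+)]\le\epsilon .$$
To see this, move from $Q^-$ to $Q^+$ one coordinate at a time. With the other coordinates fixed, the drops across the intervals of one coordinate sum to at most 1. Each interval with a nonzero drop has probability at most $\epsilon/K$.

Consequently, $f_Q=F(Q^+)$ and $v_Q=\bar T_\rho F(Q^-)$ are feasible in (3), with value at least $\mathrm{OPT}-O(\epsilon)$.

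Conversely, if $\Phi y\in Q$ and $\Phi x\in R$, then $d(y,x)\ge\bar d(Q^-,R^+)$. So $v_Q$ bounds the true attack value against the policy $\hat f$ defined by an LP solution. In the original instance, $U(\hat f)$ is therefore at least the LP value minus $O(\epsilon)$, and $I(\hat f)\le c+2\eta$.

*Meeting the budget.* The algorithm returns $f=\lambda\hat f+(1-\lambda)$, where $\lambda=c/(c+2\eta)$. Thus $I(f)\le c$. Since $T_\rho\hat f\ge\hat f$,
$$U(\hat f)-U(1)\le V\pi M[1-\hat f]\le c+2\eta .$$
Concavity of $U$ gives
$$U(f)\ge U(\hat f)-(1-\lambda)(c+2\eta)=U(\hat f)-2\eta .$$
So both $U(f)$ and the LP value are within $O(\epsilon)$ of OPT.

*Running time.* After rounding, each statistic takes polynomially many values, so the convolutions take polynomial time. There are $N=O(K/\epsilon)^K=2^{\tilde O(1/\epsilon)}$ cells. The LP coefficients are needed only to accuracy $\epsilon/N$, so the LP can be solved in time $\mathrm{poly}(N,1/\epsilon)$. Evaluating the policy takes one pass over the features, $K$ binary searches and a table lookup. □

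## D Feature-Dependent Costs

*Proof of Theorem 3.3.* Both decays satisfy $|\rho'(s)|\le1$ and $s|\rho'(s)|\le1$. Hence
$$\rho((1+\epsilon)s+\epsilon)\ge\rho(s)-2\epsilon,\qquad\text{and also}\qquad\rho(1/\epsilon)\le\epsilon. \tag{10}$$
Round the weights as in Algorithm 1. Cap the costs at $1/\epsilon$ and round them up to multiples of $\epsilon/n$. Call a feature *cheap* if its cost is now at most $\epsilon^{13}$. Round the other costs up to powers of $1+\epsilon$, which gives at most $L=O(\epsilon^{-1}\log(1/\epsilon))$ classes of equal cost. By (10), every value $\rho(d(y,x))$ changes by $O(\epsilon)$.

**Expensive features.** Summarize each class as in Section 3.1.1, with accuracy $\epsilon/L$, and keep the cheap bits for now. On this space use the cost
$$d_2=\sum_\ell\delta^{(\ell)}\bar d_\ell+\sum_{i\text{ cheap}}\delta_i(y_i-x_i)^+,$$
where $\delta^{(\ell)}$ is the feature cost in class $\ell$ and $\bar d_\ell$ is its summary cost. Let $T^2_\rho$ be the associated attack operator.

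The proof of Theorem 3.2 applies to all classes together, as follows. Perform Step 1 in each class. In Appendix A, use all single-feature pairings, but only those two-feature pairings that stay within a class. The distance comparisons hold because exchanged features have equal cost. The resulting policy is nonincreasing, and regular within each class. Deleting ones class by class proves (4) with $D$ replaced by
$$\sum_\ell\delta^{(\ell)}D_\ell+\sum_{i\text{ cheap}}\delta_i(y_i-x_i)^+ .$$
In Step 2, intersect the sets $A$, and the sets $A'$, over the classes. In Step 3, use independent maps for the classes. The errors add up to $O(\epsilon)$.

For any policy $f$, this yields an $F_2$ satisfying (2) with $T^2_\rho$. Put $g=T^2_\rho F_2\ge F_2$. Then $g$ is nonincreasing, and
$$P[g]\ge P[f]-O(\epsilon),\quad M[g]\le M[T_\rho f]+O(\epsilon),\quad g(z)\ge\rho(d_2(z,z'))g(z'). \tag{11}$$
The last inequality uses supermultiplicativity. It shows that changing cheap features of total cost $s$ changes $g$ by at most $s$.

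**Cheap features.** Ignore those of weight zero, and group the others by the ratio $w_i/\delta_i$.

- The *bottom* group has ratios below $\tau=\epsilon^5$.
- The *top* group has ratios at least $4/\epsilon^2$.
- The rest form $O(L)$ groups, each with ratios in an interval $[\tau/(1+\epsilon),\tau)$.

For a group other than the top, put $S=\sum w_ix_i$ and use the statistic $S/\tau$. Its weights are at most $4\epsilon^{11}$. If $\mathrm{Var}_P S\le\epsilon^6$, ignore the group, since $P$ and $M$ are within total variation $O(\epsilon^3)$ on it. Otherwise use the chain with logits $\theta_i+\theta w_i$. Lemma B.1 applies under both laws with $\zeta=O(\epsilon^8)$.

For the top group, the score and the statistic are both $S=\sum\delta_ix_i$. Its chain has logits $\theta_i+\theta\delta_i$ until time $2/\epsilon^2$. They then move linearly, over one unit of time, to $\theta_i+w_i-2\delta_i/\epsilon^2$, and continue with slope $\delta_i$. This path is nondecreasing and passes through both $P$ and $M$.

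Let $R$ be either law, and let $\sigma^2=\mathrm{Var}_RS$ for the top group. If $\sigma\ge\epsilon$, Lemma B.1 applies with $\zeta=\epsilon^5$. If $\sigma<\epsilon$, take an independent $X\sim R$, and let $X'$ be the state of the process at a time when its law is $R$. The points $\psi(S(X))$ and $X'$ lie on one chain, so their weighted distance is at most $|S(X)-S(X')|+\epsilon^{13}$. This has mean $O(\epsilon)$, so exchanging the two points changes the mean of $g$ by $O(\epsilon)$.

**The final summary.** Collect all the statistics. Define $\bar d$ by keeping the class terms of $d_2$ and charging $(z_j-z_j')^+$ for each cheap statistic. The coefficient of a cheap feature in its statistic is at most its cost. So $\bar d(\Phi y,\Phi x)\le d(y,x)$, and (1) holds.

Let $\Psi$ keep the class statistics, fill each retained cheap group with $\psi(S)$, and draw the ignored cheap features from $P$. Let $\Psi^-$ use the same randomness, but first lower the bottom score by $\epsilon^4$. If the bottom group is retained, this shift is $O(\epsilon)$ standard deviations. Put
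$$F=\mathbb E[g\circ\Psi],\qquad F^-=\mathbb E[g\circ\Psi^-].$$
Treat one group at a time, using Berry–Esseen, the replacement principle and the estimates above. This gives
$$P[F]=P[g]\pm O(\epsilon),\qquad M[F^-]=M[g]\pm O(\epsilon).$$

Suppose $\bar d(z,z')\le1/\epsilon$. Then the bottom score falls by at most $\epsilon^4$ from $z$ to $z'$, so $\Psi^-z\le\Psi z'$ on the bottom group. By $(\ast)$, each other cheap group contributes at most $(1+\epsilon)(z_j-z'_j)^++\epsilon^{13}$ to $d_2$. Therefore
$$d_2(\Psi^-z,\Psi z')\le(1+\epsilon)\bar d(z,z')+\epsilon .$$
By (10) and (11),
$$\rho(\bar d(z,z'))\,g(\Psi z')\le g(\Psi^-z)+2\epsilon .$$
This also holds when $\bar d(z,z')>1/\epsilon$, since the left side is then at most $\epsilon$. Hence $\bar T_\rho F\le F^-+2\epsilon$, and (2) holds for this decay.

The summary has $L\cdot\tilde O(L/\epsilon)=\tilde O(\epsilon^{-3})$ independent statistics, each with polynomially many values. Its cost $\bar d$ obeys the triangle inequality, is nondecreasing in its first argument, and is nonincreasing in its second. Appendix C needs only these properties, the bound $\bar d(\Phi y,\Phi x)\le d(y,x)$, and (2). The static case of (2) is not needed when $\alpha=1$. This proves the theorem. □

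## E The Parity Basis

*Proof of Proposition 4.1.* Put $\beta=\ln n/\sqrt n$. Pass exactly the inputs with at most $n/2+\beta n/3$ ones. By Chebyshev's inequality, a benign input passes with probability $1-o(1)$. Likewise, with probability $1-o(1)$ an attack needs at least $\beta n/3$ flips to pass. Hence $\mathrm{OPT}=1/2-o(1)$.

For the lower bound we use the standard passage from the coin problem to a univariate polynomial; see [18]. Let $f=\sum_S\hat f(S)\chi_S$ have $N$ nonzero terms. Each has $|\hat f(S)|\le1$. The polynomial
$$\Gamma(r)=\sum_S\hat f(S)r^{|S|}$$
is the mean of $f$ when the signs $(-1)^{x_i}$ are independent with mean $r$. So $0\le\Gamma\le1$ on $[-1,1]$, and
$$U(f)\le\tfrac12\big(P[f]-M[f]\big)=\tfrac12\big(\Gamma(0)-\Gamma(-2\beta)\big).$$
Let $k=\lceil\log_2N\rceil$. For $|r|\le1/2$, the terms of degree above $k$ contribute at most $N|r|^{k+1}\le|r|$. The remaining polynomial has degree at most $k$ and is bounded by $3/2$ on $[-1/2,1/2]$. Bernstein's inequality bounds its derivative by $\frac32k/\sqrt{1/4-r^2}$, which is $O(k)$ for $|r|\le1/4$. Thus $U(f)\le O(k\beta)$. □
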